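\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mspan}{span}

\begin{document}

\title[Superlinear convergence from active halfspaces]{Set intersection problems: Superlinear convergence from the active halfspaces alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Algorithms for finding a common point of closed convex sets in $\R^n$ can be accelerated by projecting onto intersections of supporting halfspaces. Pang proposed doing this with the dual method of Goldfarb and Idnani, which keeps only the active halfspaces. We ask whether these are enough for superlinear convergence. They are not if the multipliers are reset at every step, or never. They are if the method is restarted according to two simple tests. The resulting algorithm has no parameters, is Fej\'er monotone, and never projects onto more than $n$ halfspaces. It converges superlinearly on every linearly regular problem, without smoothness or transversality, and the number $n$ cannot be lowered. The main tool is a bound on the number of Goldfarb--Idnani steps that is independent of the number of constraints and is sharp up to a constant factor.
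\end{abstract}

\keywords{quadratic programming, projection algorithms, active sets, superlinear convergence}
\maketitle
\tableofcontents

\section{Introduction}

Let $K_1,\dots,K_r$ be closed convex subsets of $\R^n$ with a common point. The \emph{Set Intersection Problem} asks for such a point:
\begin{equation}
\text{(SIP):}\quad\text{Find }x\in K:=K_1\cap\dots\cap K_r.
\end{equation}
The \emph{Best Approximation Problem} (BAP) asks for the point of $K$ nearest to a given point. Write $\delta(x):=\max_l d(x,K_l)$. The sets are \emph{linearly regular} at $\bar x\in K$ if, for some $\kappa\ge1$,
\begin{equation}\label{eq:LR}
d(x,K)\le\kappa\,\delta(x)\quad\text{for all $x$ near $\bar x$.}
\end{equation}
This is the usual hypothesis for linear convergence of alternating projections.

Each projection onto a set $K_l$ yields a halfspace containing $K$, and a quadratic program (QP) can combine several such halfspaces. In \cite{P13}, Pang feeds them one at a time into the dual active set algorithm of Goldfarb and Idnani \cite{GI83}, called the GI algorithm. It retains only active halfspaces with independent normals, so it holds at most $n$ of them. His BAP algorithm carries the multipliers from step to step, and his SIP algorithm resets them to zero after each step. Both are observed in \cite{P13} to converge superlinearly on two discs in the plane. This suggests the following question.

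\begin{quote}
\emph{Are the active halfspaces enough for superlinear convergence on general convex sets? If so, when should the multipliers be reset?}
\end{quote}

\subsection{Superlinear convergence for the SIP}

Superlinear projection methods for smooth sets go back at least to \cite{GP98}. Recent ones appear in \cite{BBILS22,BBG25,GBH26}. For nonsmooth sets, Pang \cite{P12}, \cite[Corollary 3.11]{P14a} obtains \emph{multiple-term} superlinear convergence, meaning that $\|x_{k+\bar p}-\bar x\|/\|x_k-\bar x\|\to0$ for a fixed $\bar p$. His QPs have $r(\bar p+1)$ constraints, where $\bar p$ is a packing number of the sphere and grows like $\kappa^{n-1}$. He also assumes transversality: vectors $v_l\in N_{K_l}(\bar x)$ can sum to zero only if all of them vanish. This is stronger than \eqref{eq:LR}, and fails for polyhedra with implicit equalities between them.

The SuperPolyak method of Charisopoulos and Davis \cite{CD22} achieves a superlinear improvement from about $n$ linearizations, which it treats as equations. Its steps are therefore not projections onto supersets of $K$. Its analysis assumes that the linearizations are accurate to higher order at \emph{every} nearby solution. That assumption fails already for the distance to a half-line in $\R$, at the endpoint.

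\subsection{Step counts for active set algorithms}

Active set methods for projection problems can need exponentially many steps \cite{DHR17}. Fujishige, Kitahara and V\'egh \cite{FKV22} bound the steps of the Lawson--Hanson algorithm in terms of the size of the matrix and its circuit imbalance. Such bounds do not apply here, because a convex set can generate infinitely many halfspaces whose normals are arbitrarily close to dependent. For conic problems, \cite[Theorem 3.5]{P12} and \cite[Theorem 3.3]{P14b} prove finite termination by compactness, provided that nothing is ever discarded.

\subsection{Contributions of this paper}

We answer the question as follows.

\begin{enumerate}
\item With only the active halfspaces, both algorithms of \cite{P13} can be merely linear, even on smooth transversal problems (Section \ref{sec:examples}).

\item A restart rule repairs this (Theorem \ref{thm:main}). Under \eqref{eq:LR} alone, the restart points converge Q-superlinearly. They converge Q-quadratically under the second order condition of \cite{P14a}. Consecutive restarts are $O(n\kappa^2\log(2\kappa))$ steps apart, where $\kappa$ is a regularity constant valid along the sequence. The algorithm does not need to know $\kappa$. Every QP has at most $n$ constraints. Near the limit $\bar x$, both bounds hold with $q:=\dim\mspan N_K(\bar x)$ in place of $n$.

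\item With one halfspace fewer, no rule for choosing halfspaces and restart points guarantees superlinear convergence (Theorem \ref{thm:lower}).
\end{enumerate}

The count of steps comes from Theorem \ref{thm:count}, a result on the GI algorithm itself. Within $O(nM^2\log(2M))$ steps, one of two things must happen. Either a new normal lies within $1/M$ of the span of the active normals, or the progress made since some iterate exceeds $M$ times the violation at that iterate. Proposition \ref{prop:sharp} shows that this order is exact. Each of the two events identifies a point at which superlinear progress has been made, and that is where we restart.

Several ingredients have antecedents. Lemma \ref{lem:near} is essentially \cite[Theorem 2.1]{P12}. That nearly dependent normals signal progress is seen for two normals in \cite[Theorem 3.10]{P14a}, and for systems of equations in \cite{CD22}. Geometric decrease under a margin condition is familiar from \cite{EF00}. Combining it with indices that never leave the active set is the strategy of \cite{FKV22}, although our estimate is different. Projecting from a fixed center until a test is met is standard in level bundle methods \cite{Kiw95}.

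\subsection{Notation}

We write $P_C$, $d(\cdot,C)$ and $N_C$ for the projection, distance and normal cone of a closed convex set $C$, and $\mathbb{B}(x,\epsilon)$ for a closed ball. Halfspaces are written $H_i=\{s:\ip{a_i}{s}\le b_i\}$ with $\|a_i\|=1$. The \emph{slack} of $H_i$ at $s$ is $\beta_i(s):=b_i-\ip{a_i}{s}$. A sequence is \emph{Fej\'er monotone} if its distance to each point of $K$ is nonincreasing.

\section{Preliminaries: Cuts and the inner GI step}

\begin{defn}(Cut)
For $x\notin K$, choose $l$ with $d(x,K_l)=\delta(x)$. The \emph{cut at $x$} is the halfspace with
\[
a=\frac{x-P_{K_l}(x)}{\delta(x)},\qquad b=\ip{a}{x}-\delta(x).
\]
It contains $K$. Given $\bar x\in K$, let $\omega(\epsilon)$ be the supremum of the slacks at $\bar x$ of all cuts at points of $\mathbb{B}(\bar x,\epsilon)\setminus K$, or zero if there are none.
\end{defn}

\begin{lem}\label{lem:near}(Cuts near a point)
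Let $\bar x\in K$. Then $\omega(\epsilon)=o(\epsilon)$ as $\epsilon\to0$. The normal $a$ of a cut at $x$ satisfies $d(a,N_K(\bar x))\to0$ as $x\to\bar x$.
\end{lem}

\begin{proof}
Take cuts at points $x_k\to\bar x$. By compactness, it suffices to treat the case where they come from a single set $K_l$ and their normals $a_k$ converge to some $a$. Put $p_k=P_{K_l}(x_k)$, so that $\|p_k-\bar x\|\le\|x_k-\bar x\|$. Then $a\in N_{K_l}(\bar x)\subset N_K(\bar x)$, and the slack at $\bar x$ is
\[
\ip{a_k}{p_k-\bar x}\le\ip{a_k-a}{p_k-\bar x}\le\|a_k-a\|\,\|x_k-\bar x\|.\qedhere
\]
\end{proof}

Following \cite{P14a}, a set $C$ has the \emph{second order supporting hyperplane} (SOSH) property at $\bar x$ if $\ip{a}{x-\bar x}=O(\|x-\bar x\|^2)$ for $x\in C$ near $\bar x$ and unit vectors $a\in N_C(x)$. If every $K_l$ has this property, then $\omega(\epsilon)=O(\epsilon^2)$. If every $K_l$ agrees near $\bar x$ with a cone with apex $\bar x$, then $\omega(\epsilon)=0$ for small $\epsilon$.

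\begin{defn}(S-tuple, after \cite{GI83,P13})
An \emph{s-tuple with center $y$} is a triple $(x,J,u)$, where $J$ indexes halfspaces containing $K$ with linearly independent normals, and
\[
y-x=\sum_{i\in J}u_ia_i,\qquad u_i\ge0\ \text{ and }\ \ip{a_i}{x}=b_i\ \text{ for }i\in J.
\]
These halfspaces are called \emph{active}. We put $u_i=0$ for $i\notin J$.
\end{defn}

Thus $x$ is the projection of $y$ onto $\bigcap_{i\in J}H_i$. For $s\in K$, we have $\ip{y-x}{x-s}=\sum_iu_i\beta_i(s)\ge0$, and hence
\begin{equation}\label{eq:pyth}
\|y-s\|^2=\|y-x\|^2+\|x-s\|^2+2\sum_{i}u_i\beta_i(s).
\end{equation}

We state the inner GI step \cite[Algorithm 2.3]{P13} as a piecewise linear motion, leaving out the QR updates that implement it.

\begin{algorithm}\label{alg:inner}\cite{GI83} (Inner GI step)
The inputs are an s-tuple $(x,J,u)$ and a halfspace $\{s:\ip{a}{s}\le b\}\supset K$ with \emph{violation} $\ip{a}{x}-b>0$. Its multiplier $\tau$ starts at zero.
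\begin{enumerate}
\item[(a)] Write $a=z+\sum_{i\in J}\lambda_ia_i$, with $z$ orthogonal to the active normals.
\item[(b)] Increase $\tau$, moving $x$ with velocity $-z$ and each $u_i$ with velocity $-\lambda_i$.
\item[(c)] When $\ip{a}{x}=b$, make the new halfspace active with multiplier $\tau$, and stop. If before this some $i$ has $u_i=0$ and $\lambda_i>0$, drop $i$ from $J$ and go to (a).
\end{enumerate}
\end{algorithm}

The motion preserves $y-x=\sum_{i\in J}u_ia_i+\tau a$ and keeps the halfspaces in $J$ tight. It ends in an s-tuple after at most $|J|$ drops, since $z=0$ and $\lambda\le0$ together would force $K=\emptyset$.

\begin{lem}\label{lem:step}(Progress of one step)
If an inner GI step with violation $\delta$ takes $x$ to $x'$, then
\[
\delta^2\le\|x'-x\|^2\le\|y-x'\|^2-\|y-x\|^2.
\]
\end{lem}

\begin{proof}
The first inequality follows from $\delta=\ip{a}{x-x'}$. During the step,
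\[
\frac{d}{d\tau}\|y-x\|^2=2\ip{y-x}{z}=2\tau\|z\|^2.
\]
Moreover $\|z(\tau)\|$ is nondecreasing, because $J$ only shrinks. If $\tau^*$ is the final multiplier, then
\[
\|x'-x\|^2\le\Big(\int_0^{\tau^*}\!\|z\|\Big)^2
=2\int_0^{\tau^*}\!\|z(\tau)\|\int_0^\tau\!\|z(\sigma)\|\,d\sigma\,d\tau
\le\int_0^{\tau^*}\!2\tau\|z(\tau)\|^2\,d\tau.\qedhere
\]
\end{proof}

\section{Two simple examples}\label{sec:examples}

We run the two algorithms of \cite{P13} with one inner GI step per cut and without revisiting dropped halfspaces, as in the experiment there. Resetting $u$ to zero amounts to moving the center to the current point.

\begin{exa}(Resetting at every step)
Let $K_l=\{x:\ip{a_l}{x}\le0\}\subset\R^4$ for $l=1,\dots,4$, where the Gram matrix of the $a_l$ is circulant with first row $(1,\frac1{10},-\frac12,\frac1{10})$. Its eigenvalues are $0.7$, $1.5$, $0.3$ and $1.5$, so such vectors exist and are independent.

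Start the SIP algorithm \cite[Algorithm 3.4]{P13} at the point whose inner products with the $a_l$ are $(10,6,-2,0)$. Projecting onto $K_1$ changes them to $(0,5,3,-1)$, which is half of a cyclic shift. The next cut is $K_2$. Since $\ip{a_1}{a_2}>0$ and the multiplier of $K_1$ has been reset, $K_1$ is dropped at once, and the step is the projection onto $K_2$. The pattern repeats by symmetry. No iterate is feasible, and $\|x_k\|=2^{-k}\|x_0\|$.
\end{exa}

\begin{exa}(Never resetting)
Write points of $\R^3$ as $(w,t)\in\R^2\times\R$, and put $e(\phi)=(\cos\phi,\sin\phi)$. Let
\[
K_1=\{t\le0\},\qquad K_2=\{\ip{e(\pi/6)}{w}\le1\},\qquad K_3=\{\|w\|\le1+t\}.
\]
Projecting $(\rho e(\phi),0)$ onto $K_3$, with $\rho>1$, gives the halfspace $\ip{e(\phi)}{w}\le1+t$. We call $\phi$ its angle, and assign the angle $\pi/6$ to $K_2$.

Start the BAP algorithm \cite[Algorithm 3.1]{P13} at $x_0=(2,0,1)$. The first two cuts are $K_1$ and $K_2$, giving $x_1=(2,0,0)$ and $x_2=(\sqrt2\,e(-\pi/12),0)$. The last coordinate shows that the multiplier of $K_1$ stays at least $1$, so $K_1$ is never dropped. We claim that, with $\phi=(-\frac12)^k\frac{\pi}{6}$,
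\[
x_{k+3}=(w,0),\qquad w=\frac{e(\phi/4)}{\cos(3\phi/4)},
\]
and that the other two active cuts have angles $\phi$ and $-\phi/2$. At this vertex, $(2,0)-w=\alpha e(\phi)+\alpha'e(-\phi/2)$, where
\[
\alpha=\frac{2\sin(\phi/2)-\tan(3\phi/4)}{\sin(3\phi/2)},\qquad
\alpha'=\frac{2\sin\phi-\tan(3\phi/4)}{\sin(3\phi/2)}.
\]
We have $0<\alpha<\alpha'$ for $0<|\phi|\le\pi/6$. In particular the third step drops nothing, which proves the claim for $k=0$.

At $x_{k+3}$ only $K_3$ is violated, and the new angle $\phi/4$ bisects the two active ones. So $\alpha$ and $\alpha'$ decrease at equal rates, and the cut with angle $\phi$ is dropped. The multipliers then move affinely to their positive values at the next vertex. This proves the claim.

Hence $x_k\to(1,0,0)$ linearly, with ratio $\frac12$. Near the limit, $K_2$ is inactive, while $K_1$ and $K_3$ are smooth with independent normals.
\end{exa}

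\section{Counting inner GI steps}

A \emph{run} of length $m$ is a sequence of s-tuples $(x_j,J_j,u^j)$, $0\le j\le m$, with a common center $y=x_0$ and with $J_0=\emptyset$. The $j$th tuple leads to the next by an inner GI step with a halfspace $H_j$, which can be any violated halfspace containing $K$. A halfspace that is used again receives a new index. Therefore
\begin{equation}\label{eq:persist}
i\in J_j\ \text{ and }\ i<k\le j\quad\Longrightarrow\quad i\in J_k.
\end{equation}
Put
\[
v_j=\|y-x_j\|^2,\qquad\delta_j=\ip{a_j}{x_j}-b_j,\qquad\zeta_j=d\big(a_j,\mspan\{a_i:i\in J_j\}\big).
\]
The number $\zeta_j$ is the norm of the first vector $z$ computed in step $j$. Define
\[
p(q,M):=q+1+2qM^2\ln(1+2M).
\]

\begin{thm}\label{thm:count}(Length of a run)
Let $M\ge1$. Suppose that a run of length $m$ satisfies
\begin{align}
\zeta_j&\ge1/M&&\text{for }0\le j<m,\label{eq:indep}\\
v_m-v_j&\le M^2\delta_j^2&&\text{for }1\le j<m.\label{eq:level}
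\end{align}
If $|J_m|\le q$, then $m\le p(q,M)$. In particular, $m\le p(n,M)$.
\end{thm}

\begin{proof}
We may assume $m\ge2$. For $1\le k\le m$, let
\[
w_k=\sqrt{v_m-v_k},\qquad e_k=x_k-x_m,\qquad g_k=\sum_{i\in J_m,\ i\ge k}u^m_ia_i.
\]
Thus $g_k$ is the part of the final displacement $y-x_m$ carried by halfspaces added at step $k$ or later. By Lemma \ref{lem:step}, $w_k>0$ for $k<m$. We follow the ratio $R_k=\|g_k\|/w_k$ backwards from $k=m-1$.

By \eqref{eq:persist}, the vector $y-x_m-g_k$ is a combination of normals of halfspaces that are active at both $x_k$ and $x_m$. It is therefore orthogonal to $e_k$. Expanding $v_k=\|y-x_m-e_k\|^2$ gives
\begin{equation}\label{eq:tail}
w_k^2=2\ip{g_k}{e_k}-\|e_k\|^2=\|g_k\|^2-\|g_k-e_k\|^2.
\end{equation}
In particular $R_k\ge1$. We also have
\begin{equation}\label{eq:inspan}
g_k-e_k=(y-x_k)-(y-x_m-g_k)\in\mspan\{a_i:i\in J_k\}.
\end{equation}

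\textbf{Case 1: $k\notin J_m$.} Then $k\le m-2$ and $g_k=g_{k+1}$. Lemma \ref{lem:step} and \eqref{eq:level} give $w_{k+1}^2\le w_k^2-\delta_k^2\le(1-M^{-2})w_k^2$. Hence
\[
R_k\le e^{-1/(2M^2)}R_{k+1}.
\]

\textbf{Case 2: $k\in J_m$.} Then $g_k=u_k^ma_k+g_{k+1}$, so \eqref{eq:inspan} implies
\[
u_k^m\zeta_k\le\|g_{k+1}-e_k\|\le\|g_{k+1}-e_{k+1}\|+\|x_{k+1}-x_k\|\le\|g_{k+1}\|+w_k.
\]
The last inequality uses \eqref{eq:tail} and Lemma \ref{lem:step}. With \eqref{eq:indep}, we obtain
\[
\|g_k\|\le(1+M)\|g_{k+1}\|+Mw_k.
\]
Since $g_m=0$, this gives $R_{m-1}\le M$. For $k\le m-2$, it gives
\[
R_k\le(1+M)R_{k+1}+M\le(1+2M)R_{k+1}.
\]

Let $D$ be the number of indices in $\{1,\dots,m-1\}$ that fall under Case 1. At most $q$ fall under Case 2, and $m-1$ is among them. Thus
\[
1\le R_1\le(1+2M)^q\,e^{-D/(2M^2)}.
\]
So $D\le2qM^2\ln(1+2M)$, and $m\le1+q+D$ finishes the proof.
\end{proof}

The theorem already says something about the BAP algorithm without restarts.

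\begin{cor}(Exact termination on cones)
Let the $K_l$ be closed convex cones with $d(x,K)\le\kappa\delta(x)$ for all $x$. Suppose that $y\ne0$ and $\mathbb{B}(y,\rho\|y\|)\subset N_K(0)$, where $0<\rho\le1$. Then the run with center $y$ that uses the cut at each iterate reaches $P_K(y)=0$ in at most $p(n,\kappa/\rho)$ steps.
\end{cor}

\begin{proof}
Every cut has $b_i=0$, so $x_j$ is orthogonal to the active normals. Hence $\ip{y}{x_j}=\|x_j\|^2\ge0$ and $v_j=\|y\|^2-\|x_j\|^2$. Each nonzero $s\in K$ makes an angle of at least $\pi/2+\arcsin\rho$ with $y$, and so an angle of at least $\arcsin\rho$ with $x_j$ if $x_j\neq0$. Thus $d(x_j,K)\ge\rho\|x_j\|$.

With $M=\kappa/\rho$, it follows that $\|x_j\|\le M\delta_j$ as long as $x_j\ne0$. Now $\delta_j=\ip{a_j}{x_j}\le\zeta_j\|x_j\|$ gives \eqref{eq:indep}, and $v_m-v_j\le\|x_j\|^2$ gives \eqref{eq:level}.
\end{proof}

We next show that the order $nM^2\log M$ in Theorem \ref{thm:count} is attained once $n\ge4\log_2M$. The halfspaces in this construction are chosen freely, as that theorem allows.

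\begin{prop}\label{prop:sharp}(Sharpness of Theorem \ref{thm:count})
Let $\nu\ge1$ be an integer, $M=2^{\nu+3}$ and $n\ge2\nu+4$. There is a run in $\R^n$, whose halfspaces have a common point, that satisfies \eqref{eq:indep} and \eqref{eq:level} and has length at least $(n-2\nu-3)(\nu+1)4^\nu$.
\end{prop}

\begin{proof}
After every step the active normals will be pairwise orthogonal, so $v_j$ will be the sum of the squared multipliers. Let $\theta=\arcsin(1/M)$. Below, $e$ is a unit vector orthogonal to the active normals, chosen afresh at each step. We use two kinds of step with violation $\delta$.

An \emph{insertion} uses the normal $e$. It adds a halfspace with multiplier $\delta$.

A \emph{merge} acts on two active halfspaces for which $h=u'a'+u''a''$ satisfies $0<\|h\|\le M^2\delta/2$. It uses the normal $(\cos\theta)h/\|h\|+(\sin\theta)e$, so $\zeta=1/M$. Both old multipliers vanish at $\tau=\|h\|/\cos\theta$. By then the violation has fallen by only $\tau\sin^2\theta<\delta$, so both halfspaces are dropped. The new multiplier ends at
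\[
\tau+(\delta-\tau\sin^2\theta)=\|h\|\cos\theta+\delta.
\]
The other multipliers do not change, and $v$ grows by at most $2\|h\|\delta+\delta^2$.

Let the block $B_0(\delta)$ be one insertion. Let $B_{k+1}(\delta)$ consist of two blocks $B_k(\delta)$ followed by a merge of the two halfspaces they leave. By induction, $B_k(\delta)$ has at least $2^k$ steps, and at most $k+1$ of its halfspaces are active at once. It leaves one halfspace, with multiplier at most $\delta\sum_{i=0}^k2^{i/2}\le4\cdot2^{k/2}\delta$.

The run consists of $n-2\nu-3$ rounds, each with $\nu+1$ stages. A stage performs $B_{2\nu}(\delta)$. Unless it is the first stage of its round, it then merges the result with the halfspace left by the previous stage. We halve $\delta$ after every stage. This gives the stated length.

If a round starts with violation $\delta^*$, then each of its merges has
\[
\|h\|\le2(4\cdot2^\nu+1)\delta^*\le10\cdot4^\nu\delta\le M^2\delta/2,
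\]
where $\delta\ge2^{-\nu}\delta^*$ is the current violation. So all merges are permitted. A stage increases $v$ by at most $(16+20+1)4^\nu\delta^2$. This stage and all later ones together increase $v$ by at most $\frac43\cdot37\cdot4^\nu\delta^2<M^2\delta^2$, which proves \eqref{eq:level}.

Finally, at most $(n-2\nu-3)+(2\nu+1)=n-2$ halfspaces are ever active. Fix a vector $c\ne0$. We can then choose each $e$ so that $\ip{e}{c}>0$ and $c$ stays outside the span of $e$ and the active normals. Every normal used has positive inner product with $c$, so a large multiple of $-c$ lies in all the halfspaces.
\end{proof}

\section{A restarted active set algorithm for the SIP}

We run the GI algorithm until \eqref{eq:indep} or \eqref{eq:level} fails, and restart at an iterate responsible for the failure. All halfspaces are discarded at a restart.

\begin{algorithm}\label{alg:phase}(One phase)
The inputs are a center $y\notin K$ and a number $M\ge1$.
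\begin{tabbing}
\texttt{00} \=\quad\=\kill
\texttt{01}\>Set $x=y$, $J=\emptyset$ and $L=\infty$.\\
\texttt{02}\>Loop\\
\texttt{03}\>\>If $x\in K$, return $x$.\\
\texttt{04}\>\>Generate the cut at $x$, and compute $z$ as in Algorithm \ref{alg:inner}(a).\\
\texttt{05}\>\>\textbf{(Dependence test)} If $\|z\|<1/M$, return $x$.\\
\texttt{06}\>\>If $x\ne y$ and $\|y-x\|^2+M^2\delta(x)^2<L$, set $L$ to this value and $\hat x\leftarrow x$.\\
\texttt{07}\>\>Update $(x,J,u)$ by an inner GI step with the new cut.\\
\texttt{08}\>\>\textbf{(Level test)} If $\|y-x\|^2>L$, return $\hat x$.\\
\texttt{09}\>end Loop
\end{tabbing}
\end{algorithm}

Because of line 5, the normals involved in line 7, including the new one, are linearly independent. So each inner GI step involves at most $n$ halfspaces.

The next result shows that either test returns a point $y'$ whose residual $\delta(y')$ is small relative to its distance from $s$, up to an error governed by the slacks at $s$. Put
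\[
C(q,M):=2(1+M)^q\sqrt{p(q,M)}.
\]

\begin{prop}\label{prop:phase}(Output of a phase)
Suppose that each inner GI step in Algorithm \ref{alg:phase} involves at most $q$ halfspaces. Then the algorithm generates at most $p(q,M)+1$ cuts. For every $s\in K$, its output $y'$ satisfies
\begin{align}
\|y'-s\|^2&\le\|y-s\|^2-\delta(y)^2,\label{eq:fejer}\\
M\delta(y')&\le\|y'-s\|+C(q,M)\,\eta,\label{eq:exit}
\end{align}
where $\eta$ is the largest slack at $s$ of the cuts generated.
\end{prop}

\begin{proof}
The steps performed form a run with $\delta_j=\delta(x_j)$ and $\zeta_j\ge1/M$. If $x_m$ passes line 8 without a return, then \eqref{eq:level} holds. So $m\le p:=p(q,M)$ by Theorem \ref{thm:count}. Cuts are generated only at $x_0$ and at such points, which proves the count.

Line 5 cannot return $x_0$, since $\zeta_0=1$. Thus $y'=x_i$ for some $i\ge1$, and $v_i\ge v_1=\delta(y)^2$. Now \eqref{eq:fejer} follows from \eqref{eq:pyth}.

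To prove \eqref{eq:exit}, let $\Gamma=(1+M)^q$. We claim that for each step $j$ performed, each $S\subset J_j\cup\{j\}$, and all real $\lambda_i$,
\begin{equation}\label{eq:cond}
\sum_{i\in S}|\lambda_i|\le\big((1+M)^{|S|}-1\big)\|g\|\le\Gamma\|g\|,\quad\text{where }g=\sum_{i\in S}\lambda_ia_i.
\end{equation}
Let $k=\max S$. By \eqref{eq:persist}, the other members of $S$ belong to $J_k$. Hence $|\lambda_k|\le\|g\|/\zeta_k\le M\|g\|$ and $\|g-\lambda_ka_k\|\le(1+M)\|g\|$. The claim follows by induction on $|S|$.

A return in line 3 makes \eqref{eq:exit} trivial. Two cases remain.

\textbf{Case 1: Return in line 5.} Write the new normal as $a=z+\sum_{i\in J}\lambda_ia_i$. The sum has norm at most $1$, so \eqref{eq:cond}, applied to the preceding step, gives $\sum_i|\lambda_i|\le\Gamma$. Since the new cut contains $s$,
\[
\delta(y')\le\ip{a}{y'-s}=\ip{z}{y'-s}+\sum_{i\in J}\lambda_i\beta_i(s)\le\frac{\|y'-s\|}{M}+\Gamma\eta.
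\]
This implies \eqref{eq:exit}, because $M\le\sqrt p$.

\textbf{Case 2: Return in line 8.} Let $x_k$ be the last iterate, let $y'=x_i$, and put $W=\sqrt{v_k-v_i}$. The test gives $M\delta(y')<W$, and we have $k-i\le p$. By \eqref{eq:cond}, Lemma \ref{lem:step} and the Cauchy--Schwarz inequality,
\[
\|u^k-u^i\|_1\le\Gamma\sum_{j=i}^{k-1}\|x_{j+1}-x_j\|\le\Gamma\sqrt p\,W.
\]
Subtracting the identities \eqref{eq:pyth} for $x_i$ and $x_k$ yields
\begin{align*}
W^2&=\|x_i-s\|^2-\|x_k-s\|^2+2\sum_j(u_j^i-u_j^k)\beta_j(s)\\
&\le\|y'-s\|^2+C(q,M)\,\eta\,W.
\end{align*}
Therefore $W\le\|y'-s\|+C(q,M)\eta$, as required.
\end{proof}

We shall apply \eqref{eq:exit} with $s$ equal to the limit of the restart points. For this to be useful, $M\delta(y')$ must exceed $\|y'-s\|$ by a fixed factor. The outer algorithm arranges this by watching how far it travels while $\delta$ is being halved.

\begin{algorithm}\label{alg:main}(Restarted GI algorithm for the SIP)
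The only input is a starting point $y_0$.
\begin{tabbing}
\texttt{00} \=\quad\=\kill
\texttt{01}\>Set $t=0$, $M_0=1$, and the reference point $c=y_0$.\\
\texttt{02}\>While $y_t\notin K$\\
\texttt{03}\>\>Let $y_{t+1}$ be the output of Algorithm \ref{alg:phase} for $(y_t,M_t)$.\\
\texttt{04}\>\>Set $M_{t+1}=\max\{M_t,\ 8\|y_{t+1}-c\|/\delta(c)\}$.\\
\texttt{05}\>\>If $\delta(y_{t+1})\le\delta(c)/2$, set $c\leftarrow y_{t+1}$.\\
\texttt{06}\>\>Set $t\leftarrow t+1$.\\
\texttt{07}\>end While
\end{tabbing}
\end{algorithm}

\begin{thm}\label{thm:main}(Superlinear convergence with $n$ halfspaces)
Consider Algorithm \ref{alg:main}.
\begin{enumerate}
\item[(a)] Each inner GI step involves at most $n$ halfspaces. The sequence $\{y_t\}$ is Fej\'er monotone, and it either stops in $K$ or converges to some $\bar x\in K$.

\item[(b)] Suppose that it does not stop, and that the sets are linearly regular at $\bar x$. Then $\kappa:=\sup_td(y_t,K)/\delta(y_t)$ is finite, and every phase generates at most $p(n,16\kappa)+1$ cuts.

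\item[(c)] In the setting of (b), let $q=\dim\mspan N_K(\bar x)$. For all large $t$, phase $t$ generates at most $p(q,16\kappa)+1$ cuts, its steps involve at most $q$ halfspaces, and
\begin{equation}\label{eq:rate}
\|y_{t+1}-\bar x\|\le2\,C(q,16\kappa)\,\omega(\|y_t-\bar x\|).
\end{equation}
Hence $y_t\to\bar x$ Q-superlinearly. The convergence is Q-quadratic if every $K_l$ has the SOSH property at $\bar x$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The bound on halfspaces was noted after Algorithm \ref{alg:phase}. By \eqref{eq:fejer}, the sequence is Fej\'er monotone and $\sum_t\delta(y_t)^2<\infty$. If it is infinite, it therefore has a cluster point $\bar x\in K$. Fej\'er monotonicity makes $\bar x$ its limit.

(b) All but finitely many $y_t$ lie in the neighborhood where \eqref{eq:LR} holds, so $1\le\kappa<\infty$. The point $c$ in line 4 is an earlier member of the sequence. Fej\'er monotonicity with respect to $P_K(c)$ gives
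\[
\|y_{t+1}-c\|\le2d(c,K)\le2\kappa\delta(c).
\]
So $M_t$ increases to a limit $\bar M\le16\kappa$, and Proposition \ref{prop:phase} gives the count.

(c) Since $\delta(y_t)\to0$, there are infinitely many reference points $c_0,c_1,\dots$, and they converge to $\bar x$. Lines 4 and 5 give
\[
\|c_{k+1}-c_k\|\le\bar M\delta(c_k)/8\quad\text{and}\quad\delta(c_{k+1})\le\delta(c_k)/2.
\]
Summing, we get $\|c_k-\bar x\|\le\bar M\delta(c_k)/4$. If $c$ is the reference point at the start of phase $t$, then $\delta(y_t)>\delta(c)/2$. Consequently
\begin{equation}\label{eq:margin}
\|y_t-\bar x\|\le\|c-\bar x\|\le\tfrac12\bar M\delta(y_t)\quad\text{for all }t.
\end{equation}

By \eqref{eq:pyth}, all points of phase $t$ lie in $\mathbb{B}(\bar x,\|y_t-\bar x\|)$. The cuts of this phase thus have slack at most $\omega(\|y_t-\bar x\|)$ at $\bar x$. By Lemma \ref{lem:near}, their normals lie within some $\epsilon_t\to0$ of $V:=\mspan N_K(\bar x)$.

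Suppose that a step of phase $t$ involves more than $q$ normals. Then $\sum_i\lambda_iP_V(a_i)=0$ for some $\lambda\ne0$ supported on them, and so $\|\sum_i\lambda_ia_i\|\le\epsilon_t\|\lambda\|_1$. This contradicts \eqref{eq:cond} once $\epsilon_t(1+16\kappa)^n<1$. Proposition \ref{prop:phase} therefore applies with this $q$ for all large $t$.

For large $t$ we also have $M_t\ge\frac34\bar M$. Combining \eqref{eq:margin} with \eqref{eq:exit} for $s=\bar x$ gives
\[
\tfrac32\|y_{t+1}-\bar x\|\le M_t\,\delta(y_{t+1})\le\|y_{t+1}-\bar x\|+C(q,16\kappa)\,\omega(\|y_t-\bar x\|).
\]
This is \eqref{eq:rate}. The two rates follow from Lemma \ref{lem:near} and the paragraph after it.
\end{proof}

\begin{rem}(Rate per cut)
The phases have bounded length. So if the current center is recorded every time a cut is generated, the recorded sequence converges multiple-term superlinearly in the sense of \cite{P13}, with $O(q\kappa^2\log(2\kappa))$ terms. If \eqref{eq:LR} holds on a set containing all the $y_t$, then its constant bounds the $\kappa$ of the theorem.
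\end{rem}

\begin{rem}(Finite convergence)
If all $K_l$ are polyhedra, then Algorithm \ref{alg:main} stops. Otherwise \eqref{eq:LR} would hold at the limit by Hoffman's error bound \cite{Hof52}, and $\omega$ would vanish near zero. Then \eqref{eq:rate} would give $y_{t+1}=\bar x\in K$.
\end{rem}

\section{Fewer halfspaces are not enough}

The next result covers every rule for keeping cuts, revisiting them and moving the center to an earlier iterate. Its example is smooth and transversal.

\begin{thm}\label{thm:lower}(Lower bound on the number of halfspaces)
Let $2\le q\le n$ and $0<\rho<1$. There are $q$ halfspaces $K_1,\dots,K_q\subset\R^n$ with independent normals, and a nonempty open set of points $x_0$, with the following property. Suppose that each $x_{k+1}$ is the projection of one of $x_0,\dots,x_k$ onto the intersection of at most $q-1$ cuts. Then
\[
d(x_k,K)\ge\rho^k\,\delta(x_0)/q>0\quad\text{for all }k.
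\]
\end{thm}

\begin{proof}
Put $\gamma=\rho/(1+(q-2)\rho)$, so that $0<\gamma<1/(q-1)$. The matrix $(1+\gamma)I-\gamma\mathbf{1}\mathbf{1}^T$ is then positive definite. So there are independent unit vectors $a_1,\dots,a_q$ with $\ip{a_i}{a_j}=-\gamma$ for $i\ne j$. Let $K_i=\{x:\ip{a_i}{x}\le0\}$. Every cut is one of the $K_i$.

Suppose that $\sigma_i:=\ip{a_i}{x}\ge0$ for all $i$. For a set $S$ of $m$ indices, with $1\le m\le q-1$, define
\[
U=\frac{\sum_{i\in S}\sigma_i}{1-(m-1)\gamma},\qquad u_i=\frac{\sigma_i+\gamma U}{1+\gamma}\ge0,\qquad x'=x-\sum_{i\in S}u_ia_i.
\]
Then $\sum_{i\in S}u_i=U$. The numbers $\sigma_i'=\ip{a_i}{x'}$ are zero for $i\in S$, and equal $\sigma_i+\gamma U\ge0$ for $i\notin S$. So $x'$ is the projection of $x$ onto $\bigcap_{i\in S}K_i$, and
\[
\sum_i\sigma'_i=\sum_{i\notin S}\sigma_i+\frac{(q-m)\gamma}{(q-m)\gamma+1-(q-1)\gamma}\sum_{i\in S}\sigma_i\ \ge\ \rho\sum_i\sigma_i.
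\]
Here we used that the fraction is smallest at $m=q-1$, where it equals $\rho$.

Take any $x_0$ with $\ip{a_i}{x_0}>0$ for all $i$. By induction, $\sum_i\ip{a_i}{x_k}\ge\rho^k\delta(x_0)$. The result follows from $d(x_k,K)\ge\max_i\ip{a_i}{x_k}$.
\end{proof}

\section{Convex inequalities}

Now let $K=\{x:f(x)\le0\}\ne\emptyset$, where $f:\R^n\to\R$ is convex. Fix a subgradient $g(x)\in\partial f(x)$ at each $x\notin K$. Define the cut at $x$ by
\[
a=\frac{g(x)}{\|g(x)\|},\qquad\delta(x)=\frac{f(x)}{\|g(x)\|},\qquad b=\ip{a}{x}-\delta(x),
\]
and put $\delta=0$ on $K$. We allow $0\in\partial f(\bar x)$. The next result therefore includes the minimization of any convex function with weak sharp minima and known optimal value.

\begin{thm}(Subgradient cuts)
Theorem \ref{thm:main} holds for these cuts, with linear regularity replaced by an error bound $d(x,K)\le\gamma f(x)$ for all $x\notin K$ near $\bar x$. The SOSH property is replaced by $\ip{g(x)}{x-\bar x}-f(x)=O(\|x-\bar x\|^2)$.
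\end{thm}

\begin{proof}
Proposition \ref{prop:phase} uses only that the cut at $x$ contains $K$ and has violation $\delta(x)$. It remains to check that cluster points lie in $K$, that \eqref{eq:LR} holds, and that Lemma \ref{lem:near} holds.

Subgradients are bounded on bounded sets. So $\delta(y_t)\to0$ implies $f(y_t)\to0$, and a cluster point $\bar x$ has $f(\bar x)=0$. The same boundedness, together with $d(x,K)\le\gamma\|g(x)\|\delta(x)$, gives \eqref{eq:LR}. As $\delta(x)\le d(x,K)$, we also get $\|g(x)\|\ge1/\gamma$ near $\bar x$.

Let $\bar g$ be the point of $\partial f(\bar x)$ nearest to $g(x)$. Then $\|g(x)-\bar g\|\to0$ as $x\to\bar x$, by outer semicontinuity of $\partial f$. Since $\bar g\in N_K(\bar x)$, we have $d(a,N_K(\bar x))\le\gamma\|g(x)-\bar g\|$. Since $f(x)\ge\ip{\bar g}{x-\bar x}$, the slack at $\bar x$ is
\[
\frac{\ip{g(x)}{x-\bar x}-f(x)}{\|g(x)\|}\le\gamma\,\|g(x)-\bar g\|\,\|x-\bar x\|.
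\]
This proves Lemma \ref{lem:near} for subgradient cuts. Under the second order condition, the left side is $O(\|x-\bar x\|^2)$.
\end{proof}

\section{Conclusion}

The active halfspaces of the GI algorithm suffice for superlinear convergence on every linearly regular SIP, provided that the center is moved at the right times. The number of cuts that a QP must hold is exactly $n$ in the worst case. Conditioning affects our bound on the steps between restarts, but not the size of the QPs.

Some questions remain. The constant in \eqref{eq:rate} is exponential in $q$, like the corresponding constant in \cite{CD22}, so the proven region of fast convergence can be small. Theorem \ref{thm:lower} uses $q$ sets and does not allow aggregated halfspaces, and we do not know the least number of cuts needed when there are only two sets. We have not tested the restart rule numerically.

\begin{thebibliography}{BBILS22}

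\bibitem[BBG25]{BBG25} P. Barros, R. Behling and V. Guigues, \emph{Parallel polyhedral projection method for the convex feasibility problem}, arXiv:2506.15895.

\bibitem[BBILS22]{BBILS22} R. Behling, Y. Bello-Cruz, A. Iusem, D. Liu and L.-R. Santos, \emph{A successive centralized circumcenter reflection method for the convex feasibility problem}, arXiv:2212.06911.

\bibitem[CD22]{CD22} V. Charisopoulos and D. Davis, \emph{A superlinearly convergent subgradient method for sharp semismooth problems}, arXiv:2201.04611.

\bibitem[DHR17]{DHR17} J. De Loera, J. Haddock and L. Rademacher, \emph{The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential}, arXiv:1710.02608.

\bibitem[EF00]{EF00} M. Epelman and R. M. Freund, \emph{Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system}, Math. Program. 88 (2000), 451--485.

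\bibitem[FKV22]{FKV22} S. Fujishige, T. Kitahara and L. A. V\'egh, \emph{An update-and-stabilize framework for the minimum-norm-point problem}, arXiv:2211.02560.

\bibitem[GBH26]{GBH26} V. Guigues, R. Behling and A. Henarejos, \emph{Relaxed centralized circumcentered-reflection methods for convex feasibility: Convergence and finite termination}, arXiv:2610.13713.

\bibitem[GI83]{GI83} D. Goldfarb and A. Idnani, \emph{A numerically stable dual method for solving strictly convex quadratic programs}, Math. Programming 27 (1983), 1--33.

\bibitem[GP98]{GP98} U. M. Garc\'ia-Palomares, \emph{A superlinearly convergent projection algorithm for solving the convex inequality problem}, Oper. Res. Lett. 22 (1998), 97--103.

\bibitem[Hof52]{Hof52} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem[Kiw95]{Kiw95} K. C. Kiwiel, \emph{Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities}, Math. Programming 69 (1995), 89--109.

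\bibitem[Pan12]{P12} C. H. J. Pang, \emph{Set intersection problems: Supporting hyperplanes and quadratic programming}, arXiv:1212.6843.

\bibitem[Pan13]{P13} C. H. J. Pang, \emph{Set intersection problems: Integrating projection and quadratic programming algorithms}, arXiv:1307.0053.

\bibitem[Pan14a]{P14a} C. H. J. Pang, \emph{Improved analysis of algorithms based on supporting halfspaces and quadratic programming for the convex intersection and feasibility problems}, arXiv:1406.4008.

\bibitem[Pan14b]{P14b} C. H. J. Pang, \emph{Improving the distance reduction step in the von Neumann algorithm}, arXiv:1408.3214.

\end{thebibliography}

\end{document}
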